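# Heavy tails of the Bianco and Yohai estimator for logistic regression with continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Haesbroeck (2003) gave a bounded loss function for which the Bianco and Yohai estimator exists on every sample in overlap. We ask whether existence can be strengthened to integrability. The covariates are random, with a normal or similar density, and we condition on overlap. For every bounded Fisher-consistent loss with a continuous, positive and bounded derivative, and every sample size above an explicit threshold, the norm of the global minimizer has infinite mean. For the loss of Croux and Haesbroeck, the probability that this norm exceeds $t$ is of exact order $t^{-1/2}$. The best order attainable in the class is $(\log\log t)/t$. We then allow any solution of the estimating equation. For the loss of Croux and Haesbroeck in fixed dimension, the smallest solution has a finite mean norm, but this mean is a tower of exponentials whose height is of the order of the sample size.

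**Keywords:** Robust Estimation, Logistic Regression, Overlap, Existence of Moments, Tail Behavior.

**AMS subject classification:** 62F35, 62J12.

## 1 Introduction

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of a pair $(x,y)\in\mathbb R^p\times\{0,1\}$ following the logit model
$$\mathbb P(y=1\mid x)=F(z^\top\gamma_0),\qquad z=(1,x^\top)^\top,\qquad F(s)=1/(1+e^{-s}).$$
We assume throughout that $x$ has a continuous density $f$ with
$$0<f(x)\le C(1+\|x\|)^{-p-2}.\tag{1.1}$$
Every nondegenerate normal distribution qualifies.

Put $u_i=(2y_i-1)z_i$. The *margin* of observation $i$ at $\gamma=(\alpha,\beta^\top)^\top$ is $m_i=u_i^\top\gamma$, and it is negative when the observation is misclassified. We study the estimators
$$\hat\gamma_n=\operatorname*{argmin}_\gamma L(\gamma),\qquad L(\gamma)=\sum_{i=1}^n\phi(-u_i^\top\gamma).\tag{1.2}$$
Ties may be broken in any measurable way, and we set $\|\hat\gamma_n\|=\infty$ if the minimum is not attained. With $\psi=\phi'$, the estimating equation is
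$$\sum_{i=1}^n\psi(-u_i^\top\gamma)\,u_i=0.\tag{1.3}$$
We call $\phi$ *admissible* if $\phi(-\infty)=0$, $\psi$ is continuous, and
$$0<\psi(s)\le1,\qquad \psi(-s)=e^{-s}\psi(s)\qquad\text{for all }s.\tag{1.4}$$
The bound 1 is a normalization. The identity in (1.4) expresses conditional Fisher consistency.

The Maximum Likelihood (ML) estimator has $\psi=F$ and an unbounded loss. The estimator of Bianco and Yohai (1996), or BY estimator, is built from a bounded function $\rho$. It has a bounded loss, with
$$\psi(s)=F(s)\big\{F(s)\,\rho'(-\log F(-s))+F(-s)\,\rho'(-\log F(s))\big\}.\tag{1.5}$$
The expression in braces is even in $s$. Hence the loss is admissible whenever $\rho'$ is continuous, takes values in $[0,1]$ and is positive on $[0,\log2]$.

Following Christmann and Rousseeuw (2001), we measure overlap by
$$N=\min_{\gamma\ne0}\#\{i:u_i^\top\gamma<0\}.$$
The sample is *in overlap* if $N\ge1$, which is the condition of Albert and Anderson (1984) for the ML estimator to exist. Croux and Haesbroeck (2003) observed that the original BY estimator often fails to exist. They proposed $\rho'(s)=\exp(-\sqrt{\max(s,d)})$, with a tuning constant $d>0$, for which overlap is sufficient. We call the resulting $\phi$ the CH loss. By (1.5) it satisfies
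$$C^{-1}e^{-\sqrt s}\le\psi(s)\le Ce^{-\sqrt s}\qquad(s\ge0).\tag{1.6}$$

Later work on these estimators includes large-sample theory for weighted and penalized versions (Bianco and Martínez 2009; Bianco, Boente and Chebi 2022). For the ML estimator, Candès and Sur (2020) located the phase transition for overlap, and Chardon, Lerasle and Mourtada (2024) proved sharp finite-sample bounds that hold with high probability. Such results leave out an exceptional set of samples and so do not control moments. Yet the estimators are usually compared through simulated biases and mean squared errors, from Croux and Haesbroeck (2003) to Valdora and Yohai (2026).

The existence of moments is a classical question for simultaneous equations (Kinal 1980), and He et al. (1990) related tail behavior to breakdown in linear regression. We know of no corresponding result for bounded losses in logistic regression.

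We prove two limits on the existence guarantee.

(i) Once $n$ passes an explicit threshold, no bounded admissible loss gives $\hat\gamma_n$ a finite mean norm conditionally on overlap. We find the exact order of the tail for the CH loss, and the best order in the class.

(ii) For the CH loss, choosing another solution of (1.3) can make the mean finite. For fixed $p$, however, the smallest achievable mean is a tower of exponentials with height of order $n$.

Section 2 treats the global minimizer and Section 3 the other solutions. Section 4 gives examples and discusses the scope of the results. Proofs are in the Appendix.

## 2 Tails of the estimator

In this section $n$ is fixed, and constants may depend on everything except $t$. One might hope that large estimates occur only on samples with very little overlap. We therefore fix any integer $k\ge1$ and consider
$$Q(t)=\mathbb P(\|\hat\gamma_n\|>t\mid N\ge k).$$

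**Proposition 1.** *Assume (1.1) and the following conditions.*

1. *The loss is admissible and $M=\phi(\infty)$ is finite.*
2. *$n\ge(k+1)(p+1)+2J+k$, where $J$ is an integer with $2J\phi(0)>kM$.*

*Then*
$$\lim_{t\to\infty}tQ(t)=\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{tQ(t)}{\log\log t}>0.$$
*In particular, $\mathbb E(\|\hat\gamma_n\|\mid N\ge k)=\infty$.*

If $\psi$ redescends regularly and more slowly than an exponential, the exact order of $Q$ can be found. We write $\asymp$ when the ratio of the two sides stays between positive constants.

**Proposition 2.** *In addition to the assumptions of Proposition 1, suppose that*

3. *there is a nondecreasing concave function $h:[0,\infty)\to[1,\infty)$ such that $h(s)/s\to0$ and $\log\dfrac1{s\psi(s)}\asymp h(s)$ as $s\to\infty$.*

*Then $\hat\gamma_n$ exists for almost every sample in overlap, and*
$$Q(t)\asymp h(t)/t\qquad(t\to\infty).$$

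For the CH loss we can take $h(s)=1+\sqrt s$. Thus $Q(t)\asymp t^{-1/2}$, and the conditional moment of order $q>0$ is finite exactly when $q<1/2$. If instead $\rho'(s)=1/(s\log^2s)$ for large $s$, then $Q(t)\asymp(\log\log t)/t$. The iterated logarithm in Proposition 1 is therefore sharp.

Informally, the tail arises as follows. Suppose that a hyperplane separates all but $k$ distant observations, and that the nearest correctly classified points lie at a small distance $D$ from it. A bounded loss can afford to misclassify the $k$ points. At a slope of size $\mu$, they pull the slope down with a force of about $\psi(\mu)$, while the nearest points push it up with a force of about $D\psi(-D\mu)$. For the CH loss the forces balance at $\mu\approx D^{-2}$. The event $D\le r$ has probability of order $r$, which gives the exponent $1/2$.

Boundedness of the loss is exactly what decides whether the mean exists.

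**Corollary 1.** *Assume (1.1) and let $\phi$ be admissible. For all sufficiently large $n$, $\mathbb E(\|\hat\gamma_n\|\mid N\ge1)$ is finite if and only if $\phi$ is unbounded. For the ML estimator it is $O(n^{p+3})$.*

Unbounded losses all share the breakdown to zero that Croux, Flandre and Haesbroeck (2002) found for the ML estimator. To see this, add to a sample in overlap the $2p$ observations $x=\pm Re_j$, $y=1$, where the $e_j$ are the coordinate vectors. Since $L(\hat\gamma)\le L(0)$, all margins are at least $-K$, with $K$ independent of $R$. The original observations then confine $\hat\gamma$ to a compact set, and the new ones give $R|\hat\beta_j|\le K+|\hat\alpha|$. So $\hat\beta\to0$ as $R\to\infty$. Within the admissible class, a finite mean and resistance to $2p$ outliers are thus incompatible for large $n$.

## 3 Other solutions of the estimating equation

The algorithm of Croux and Haesbroeck (2003) is a local search, and it need not return the global minimizer. We now ask how small a solution of (1.3) can be. The loss is the CH loss, $p$ is fixed, and constants do not depend on $n$. Define
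$$\operatorname{Tow}(0)=1,\qquad\operatorname{Tow}(j+1)=\exp(\operatorname{Tow}(j)).$$
A sample is *in general position* if any $p+1$ of the $z_i$ are linearly independent. This holds almost surely under (1.1). The first result is deterministic.

**Proposition 3.** *For the CH loss there is an integer $C=C(p,d)$ such that, for all sufficiently large $n$:*

1. *On every sample in overlap and in general position, $L$ has a local minimizer whose margins all exceed $-\operatorname{Tow}(Cn)$.*
2. *There are such samples, with $\|x_i\|\le5$ for all $i$, on which every solution of (1.3) has a margin below $-\operatorname{Tow}(\lfloor n/(p+1)\rfloor-C)$.*

The bound in the first part does not depend on how close the sample is to separation. The samples in the second part contain one outlier and many layers of correctly classified points, each exponentially closer to a hyperplane than the previous one. Each layer rules out solutions over a range of slopes, and consecutive ranges meet. These samples are rare, but not rare enough to offset the size of their solutions.

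**Proposition 4.** *Assume (1.1), use the CH loss, and let $\gamma_n^*$ be a solution of (1.3) of smallest norm. There is an integer $C=C(p,d,f,\gamma_0)$ such that, for all sufficiently large $n$,*
$$\operatorname{Tow}\big(\lfloor n/(p+1)\rfloor-C\big)\ \le\ \mathbb E\big(\|\gamma_n^*\|\ \big|\ N\ge1\big)\ \le\ \operatorname{Tow}(Cn).$$

The lower bound applies to every procedure that returns an exact solution of (1.3) on samples in overlap, whatever its starting value or search strategy. The mean absolute error of such a procedure grows at least like a tower of exponentials, even if the procedure is consistent and asymptotically normal.

## 4 Examples and discussion

Table 1 applies Proposition 2 to several BY estimators. In each row $\rho'$ is continuous with values in $(0,1]$, and (1.5) gives $\psi(s)\asymp\rho'(s)$ as $s\to\infty$.

Table 1: *Tails of the global minimizer, for $n$ as in Proposition 1.*

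| $\rho'(s)$ for large $s$ | Order of $Q(t)$ | Finite moments of order $q>0$ |
|---|---|---|
| $\exp(-s/\log s)$ | $1/\log t$ | none |
| $\exp(-s^a)$, $0<a<1$ | $t^{a-1}$ | $q<1-a$ |
| $\exp(-\sqrt s)$ (CH) | $t^{-1/2}$ | $q<1/2$ |
| $s^{-a}$, $a>1$ | $(\log t)/t$ | $q<1$ |
| $1/(s\log^2s)$ | $(\log\log t)/t$ | $q<1$ |

The required sample size is modest. For the CH loss with the recommended value $d=1/2$, we have $M=e^{-\sqrt d}(2+2\sqrt d+d)<2$. Substituting $v=F(s)$ in (1.5) gives
$$\phi(0)=\int_0^{1/2}\Big\{\frac v{1-v}\,\rho'(-\log(1-v))+\rho'(-\log v)\Big\}dv.$$
Monotonicity of $\rho'$ for the first term and Jensen's inequality for the second yield
$$\phi(0)\ge(\log2-\tfrac12)e^{-\sqrt{\log2}}+\tfrac12e^{-\sqrt{1+\log2}}>0.2.$$
For $k=1$ we may therefore take $J=5$, and Propositions 1 and 2 apply whenever $n\ge2p+13$.

This covers both uncontaminated designs simulated by Croux and Haesbroeck (2003), where $n=100$ and $p=2$ or $10$. Our lower bounds are proved for an arbitrary single slope coefficient. Hence, in those designs and conditionally on overlap, each slope of the global minimizer has an undefined bias and an infinite mean squared error.

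The results concern rare samples, which a simulation may never meet, and they do not conflict with asymptotic normality. They do suggest comparing these estimators through quantiles of the error rather than moments. We have not evaluated the constant in Proposition 4, so that result makes no numerical claim at $n=100$. Discrete covariates, penalized estimators, the weighted BY estimator and algorithms that stop at a fixed bound on the norm are not covered.

## 5 Appendix

We first give two lemmas for the upper bounds and then the construction behind the lower bounds. Samples are taken in general position, with $n\ge p+2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

By (1.1), $\mathbb E\|u_i\|<\infty$. Moreover, uniformly over unit vectors $v$,
$$\mathbb P(|u_i^\top v|\le r)\le Cr\qquad(r>0).\tag{5.1}$$
To check this, write $v=(v_0,v')$. The case $v'=0$ is trivial. Otherwise, the projection of $x$ on $v'/\|v'\|$ has a density at most $C/(1+|s|)$. So the density of $z^\top v$ at any $s\in[-\frac12,\frac12]$ is at most $C/(\|v'\|+|s-v_0|)\le2C$.

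For $r>0$, let $\Gamma_r=\{\gamma:u_i^\top\gamma\ge-r\text{ for all }i\}$. Under overlap this set is compact. The first lemma uses the classical conformal decomposition into elementary vectors (Rockafellar 1969).

**Lemma 1:** *Let the sample be in overlap, and let $\gamma\neq0$ minimize $L$ over $\Gamma_r$. Then $\gamma$ is a sum of at most $p+1$ nonzero vectors $w$, each with the following properties.*

1. *The vector $w$ is orthogonal to $p$ of the $u_i$, and $u_i^\top w$ lies between $0$ and $m_i$ for every $i$.*
2. *There is an $i$ with $u_i^\top w<0$. For every such $i$ there is a $j$ with $u_j^\top w>0$ and*
$$\psi(|m_i|)\,|u_i^\top w|\le n\,(u_j^\top w)\,e^{-u_j^\top w}.\tag{5.2}$$

**Proof of Lemma 1:** Consider the vectors $w$ such that each $u_i^\top w$ is zero or has the sign of $m_i$. They form a pointed polyhedral cone containing $\gamma$, and each extreme ray is orthogonal to $p$ of the $u_i$. Carathéodory's theorem gives a decomposition with the first property.

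By that property, $\gamma-\tau w\in\Gamma_r$ for $0\le\tau\le1$. Differentiating at $\tau=0$ and using minimality, we obtain
$$\sum_i\psi(-m_i)\,u_i^\top w\ge0.$$
Overlap ensures that some term is negative. Its absolute value is at most $n$ times the largest positive term. For a positive term, (1.4) gives $\psi(-m_j)\le e^{-m_j}\le e^{-u_j^\top w}$. $\square$

We shall use Lemma 1 in union bounds. The direction $v=w/\|w\|$ is determined up to sign by $p$ observations, and $i,j$ are two further, distinct observations. There are at most $n^{p+2}$ choices of these indices. For a fixed choice, $v$, $u_i$ and $u_j$ are independent.

**Lemma 2:** *Fix $K>0$ and put $\psi_K=\min_{[0,K]}\psi$. Let $Z_K$ be the supremum of the norms of all minimizers of $L$ over the sets $\Gamma_r$, $0<r\le K$. Then*
$$\mathbb E(Z_K\mid N\ge1)\le Cn^{p+3}/\psi_K,$$
*where $C$ depends only on $p$, $f$ and $\gamma_0$.*

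**Proof of Lemma 2:** If such a minimizer has norm above $t$, one of its summands has $\|w\|\ge\tau=t/(p+1)$. Dividing (5.2) by $\|w\|$ gives
$$|u_i^\top v|\le\frac n{\psi_K}|u_j^\top v|\,e^{-\tau|u_j^\top v|}\le\frac n{\psi_K\tau}\,e^{-\tau|u_j^\top v|/2}.$$
By (5.1), the last exponential has expectation at most $C/\tau$. Applying (5.1) to $u_i$ and taking the union bound, we get
$$\mathbb P(Z_K>t,\ N\ge1)\le Cn^{p+3}\psi_K^{-1}t^{-2}.$$
Now integrate over $t\ge1$. The probability of overlap is nondecreasing in $n$. It is positive for $n=p+2$, since a point with $y=0$ may fall inside a simplex of points with $y=1$. $\square$

**The construction.** Write $u=(a,b)$, where $a\in\{\pm1\}\times\mathbb R^{p-1}$ and the last coordinate $b$ is called the *height*. Write $\gamma=(\eta,\mu)$ accordingly. A margin is then $a^\top\eta+b\mu$, and $\mu$ is a slope coefficient.

Let $s_1,\dots,s_p$ be the vertices of a simplex in the unit ball of $\mathbb R^{p-1}$ with barycenter $0$. Put $\bar a_0=(-1,0)$ and $\bar a_j=(1,s_j)$; for $p=1$ these are $-1$ and $1$. Then $p\bar a_0+\sum_{j\ge1}\bar a_j=0$, and any $p$ of these vectors are linearly independent.

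By compactness, there are $\kappa\in(0,\frac12]$ and disjoint compact neighborhoods $V_j$ of the $\bar a_j$ in $\{\pm1\}\times\mathbb R^{p-1}$, all contained in $\{\|a\|\le2\}$, with two properties:

- **(G1)** For every $\eta$ there are indices $j_-$ and $j_+$ such that $a^\top\eta\le-\kappa\|\eta\|$ on $V_{j_-}$ and $a^\top\eta\ge\kappa\|\eta\|$ on $V_{j_+}$.
- **(G2)** For every $j$ there is a unit vector $\eta_j$ such that $a^\top\eta_j\le-\kappa$ on all $V_l$ with $l\ne j$.

A *block* is a set of $p+1$ observations with one $a$ in each $V_j$. A *shear* replaces every $(a,b)$ by $(a,b-a^\top\zeta)$ and $(\eta,\mu)$ by $(\eta+\mu\zeta,\mu)$, for some $\|\zeta\|\le1$. It preserves the margins, the value of $\mu$, the overlap $N$ and equation (1.3).

**Lemma 3:** *Let $I\subset(0,1]$ and $U_i\subset\{(a,b):\|a\|\le2,\ |b|\le2\}$, $p+2\le i\le n$, be Borel sets. Consider the event that, after some shear, the first $p+1$ observations form a block with a common height $D\in I$, and $u_i\in U_i$ for all other $i$. Its probability is at least $c^n|I|\prod_i|U_i|$. Here $|\cdot|$ is Lebesgue measure, and $c$ depends only on $p$, $f$ and $\gamma_0$.*

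**Proof of Lemma 3:** Fix $a_j\in V_j$ for $0\le j\le p$, and consider the linear map $(\zeta,D)\mapsto(a_j^\top\zeta+D)_{0\le j\le p}$. If its value is zero, (G1) gives $\kappa\|\zeta\|\le D\le-\kappa\|\zeta\|$, so $(\zeta,D)=0$. The map is therefore invertible, and by compactness its determinant is bounded away from zero.

Use $(\zeta,D)$ as coordinates for the heights of the first block. For fixed $\zeta$, the shear preserves Lebesgue measure for each other observation. All points involved lie in a fixed compact subset of $\{\pm1\}\times\mathbb R^p$, on which the density of $u_i$ is bounded below. $\square$

**Lemma 4:** *Assume the conditions of Proposition 1. There are $\varepsilon,c>0$ such that, for every $r\in(0,\varepsilon]$, the following holds on an event of probability at least $cr$. The overlap is $N=k$, and every global minimizer has $\mu\ge1$ and a margin $m\in[1,r\mu]$ for which*
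$$\phi(-m)-\phi(-Km)\le k\{\phi(3K\mu)-\phi(\mu/2)\}\qquad\text{for all }K>1.\tag{5.3}$$

**Proof of Lemma 4:** By (1.4), $\phi(s)+\phi(-s)$ is smallest at $s=0$. In particular $M\ge2\phi(0)$, so $J>k$. Since $\phi$ is increasing and 1-Lipschitz, we also have, for $\sigma\ge0$,
$$m'+m''\le\sigma\quad\Longrightarrow\quad\phi(-m')+\phi(-m'')\ge2\phi(0)-\sigma.\tag{5.4}$$
Choose $\Lambda\ge1$ so large that
$$(k+1)\phi(\kappa\Lambda/2)>kM\qquad\text{and}\qquad k\{M-\phi(2\Lambda)\}<\phi(-1).$$
Then choose $0<\varepsilon\le\kappa/16$ so small that $J\{2\phi(0)-18\varepsilon\Lambda\}>kM$. Consider the samples that consist, after a shear, of:

- a first block at a common height $D\in(0,r]$;
- $k$ further blocks with heights in $[\varepsilon,2\varepsilon]$;
- $J$ pairs with heights in $[\varepsilon,2\varepsilon]$, whose two $a$-parts lie within $\varepsilon^2$ of $\bar a_0$ and $-\bar a_0$ respectively;
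- $k$ outliers with $a\in V_0$ and heights in $[-2,-1]$;
- any remaining observations, with $a\in V_0$ and heights in $[\varepsilon,2\varepsilon]$.

By Lemma 3 this event has probability at least $cr$. We work in the sheared coordinates. Since $L(0,\mu)\to kM$ as $\mu\to\infty$, a global minimizer has $L\le kM$. This excludes three regions.

(a) If $\|\eta\|\ge\max(\Lambda,|\mu|/4)$, each of the $k+1$ blocks has, by (G1), a margin at most $-\kappa\|\eta\|+2\varepsilon|\mu|\le-\kappa\|\eta\|/2$. Hence $L>kM$.

(b) If $\|\eta\|\le\Lambda$ and $|\mu|\le4\Lambda$, the two margins of each pair sum to at most $18\varepsilon\Lambda$. Hence $L>kM$ by (5.4).

(c) If $\mu<-4\|\eta\|$, the two margins of each pair sum to at most $2\varepsilon^2\|\eta\|-2\varepsilon|\mu|<0$. Again $L>kM$.

So a minimizer has $\mu>4\max(\Lambda,\|\eta\|)$, and the outliers have margins in $[-3\mu,-\mu/2]$. They contribute at least $k\phi(2\Lambda)$ to $L$. Every other observation therefore contributes less than $\phi(-1)$, and has a margin above 1. By (G1), some member of the first block has a margin $m\le D\mu\le r\mu$.

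Multiplying $\gamma$ by $K>1$ lowers the loss of every observation except the outliers. The total loss of the outliers rises by at most the right side of (5.3). Thus $L(K\gamma)\ge L(\gamma)$ implies (5.3).

Finally, let $\gamma\ne0$ be arbitrary. The same computations give at least $k+1$ negative margins if $\|\eta\|\ge|\mu|/4$, at least $J$ if $\mu<-4\|\eta\|$, and at least $k$ if $\mu>4\|\eta\|$. At $\gamma=(0,1)$ there are exactly $k$. Hence $N=k$. $\square$

**Proof of Proposition 1:** Let $S\ge1$ and $t\ge S/\varepsilon$, and apply Lemma 4 with $r=S/t$. If a minimizer has $\mu\le t$, then $1\le m\le S$ and $\mu\ge t/S$. Taking $K=2S$ in (5.3) gives
$$\phi(-S)-\phi(-2S)\le k\{\phi(6St)-\phi(t/(2S))\}.\tag{5.5}$$
This inequality does not involve the sample. Whenever it fails, $\|\hat\gamma_n\|>t$ on the whole event, and so $Q(t)\ge cS/t$.

For fixed $S$, the left side of (5.5) is positive and the right side tends to zero as $t\to\infty$. Hence $\liminf tQ(t)\ge cS$. As $S$ is arbitrary, $tQ(t)\to\infty$, and the mean is infinite.

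Now let $S$ be large, and put $t_l=(12S^2)^l$ for $2\le l\le\lceil e^{3S}\rceil+1$. The intervals $(t_l/(2S),6St_l)$ are disjoint and lie to the right of $2S$. Write $T=M-\phi$. If (5.5) holds at every $t_l$, summation gives
$$e^{3S}\{\phi(-S)-\phi(-2S)\}\le kT(2S).$$
On the other hand, by (1.4),
$$\phi(-S)-\phi(-2S)=\int_S^{2S}e^{-s}\psi(s)\,ds\ge e^{-2S}\{T(S)-T(2S)\}.$$
Together these give $T(S)\le(1+ke^{-S})T(2S)$.

This cannot hold for all large $S$, because iteration would give $0<T(S)\le C\,T(2^jS)\to0$. So there are arbitrarily large $S$ for which (5.5) fails at some $t_l$. For these, $t_lQ(t_l)\ge cS$ and $\log\log t_l\le4S$. $\square$

**Proof of Proposition 2:** By concavity, $h(s)/s$ is nonincreasing. Condition 3, together with the positivity and continuity of $\psi$, gives
$$\psi(s)\ge e^{-Ch(s)}/(1+s)\qquad(s\ge0).\tag{5.6}$$

*Existence and upper bound.* Let $\gamma$ minimize $L$ over some $\Gamma_r$, with $\lambda=\|\gamma\|\ge1$. In Lemma 1 choose a summand with $\|w\|\ge\lambda/(p+1)$, and put $v=w/\|w\|$. We have $|m_i|\le\lambda\|u_i\|$, and $h(\lambda\|u_i\|)\le\|u_i\|h(\lambda)$ because $\|u_i\|\ge1$. Using (5.2), (5.6) and $se^{-s}\le e^{-s/2}$, we obtain
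$$\frac{|u_i^\top v|}{2(p+1)\|u_i\|}\,e^{-C\|u_i\|h(\lambda)}\le n\exp\Big(-\frac{\lambda\,u_j^\top v}{2(p+1)}\Big).$$
Taking logarithms,
$$0<u_j^\top v\le C\Big\{\|u_i\|+\log^+\frac1{|u_i^\top v|}\Big\}\frac{h(\lambda)}\lambda.\tag{5.7}$$
A given sample has finitely many triples $(v,i,j)$, and $h(\lambda)/\lambda\to0$. So $\lambda$ is bounded independently of $r$, and any limit point of these minimizers as $r\to\infty$ is a global minimizer.

Every global minimizer minimizes $L$ over some $\Gamma_r$. If its norm exceeds $t\ge1$, then (5.7) holds with $h(t)/t$ in place of $h(\lambda)/\lambda$. By (5.1), the expression in braces has an expectation bounded uniformly in $v$. Applying (5.1) to $u_j$ and taking the union bound gives $Q(t)\le Ch(t)/t$.

*Lower bound.* Take $K=2$ in (5.3). Since $m\ge1$, (5.6) shows that the left side is at least $e^{-2m}\int_m^{2m}\psi\ge e^{-Cm}$. By Condition 3, the right side is
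$$k\int_{\mu/2}^{6\mu}\psi(s)\,ds\le Ce^{-ch(\mu)}.$$
Hence $h(\mu)\le C_0m\le C_0r\mu$ for a constant $C_0$. Choose $r=h(t)/(2C_0t)$, which is below $\varepsilon$ for large $t$. Then $h(\mu)/\mu<h(t)/t$, so $\mu>t$. Lemma 4 now gives $Q(t)\ge ch(t)/t$. $\square$

**Proof of Corollary 1:** For bounded $\phi$, use Proposition 1 with $k=1$. For unbounded $\phi$, choose $K$ with $\phi(K)=n\phi(0)$. The set $\{L\le L(0)\}$ lies in $\Gamma_K$, so the minimum is attained under overlap and Lemma 2 applies. For the ML estimator, $\psi_K=1/2$. $\square$

For the first part of Proposition 3 we bound the number of widely separated scales in a sample. An *elemental ratio* is a number $|u_i^\top w|/|u_j^\top w|$, where $w\ne0$ is orthogonal to $p$ of the $u_l$ and $i,j$ index observations outside those $p$. In linear programming such ratios are known as circuit imbalances (Dadush et al. 2020). The counting argument below is the pigeonhole proof of Siegel's lemma.

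**Lemma 5:** *There is an integer $A=A(p)$ such that no sample in general position has elemental ratios $R_1,\dots,R_{An}$ with $R_1\ge2$ and $R_{l+1}\ge R_l^2$ for all $l<An$.*

**Proof of Lemma 5:** Put $q=An$ and suppose that such ratios exist. Each can be written as $R_l=|\Delta_l/\Delta_l'|$, where $\Delta_l$ and $\Delta_l'$ are determinants formed from $p+1$ of the $z_i$. As polynomials in the $np$ covariate entries, these determinants have degree $p$ and integer coefficients whose absolute values sum to at most $(p+1)!$.

For $I\subset\{1,\dots,q\}$, put
$$\Pi_I=\prod_{l\in I}\Delta_l\prod_{l\notin I}\Delta_l'.$$
These $2^q$ polynomials involve at most
$$H=\binom{(q+n)p}{np}\le\{e(A+1)\}^{np}$$
monomials. The sum of any subfamily has integer coefficients of absolute value at most $B=\{2(p+1)!\}^q$, so there are at most $(3B)^H$ different sums. There are $2^{2^q}$ subfamilies. If $A$ is large enough in terms of $p$, then $2^q>H\log_2(3B)$ for all $n$, and two subfamilies have the same sum.

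Subtract these two sums, evaluate at the sample, and divide by $\prod_l\Delta_l'$. After absorbing signs, we obtain
$$\sum_I\sigma_I\prod_{l\in I}R_l=0,\qquad\sigma_I\in\{-1,0,1\}\text{ not all zero}.$$
By induction, $R_l\ge2\prod_{j<l}R_j$. So, when the sets $I$ are listed in binary order, each product is at least twice the preceding one. The last nonzero term then exceeds all the earlier ones combined, which is a contradiction. $\square$

**Proof of Proposition 3:** *Part 1.* Let $r\ge r_1=C_1n$, where $C_1=C_1(p,d)$ is a large integer, and let $\gamma$ minimize $L$ over $\Gamma_r$. If all its margins exceed $-r$, it is a local minimizer of $L$.

Otherwise $m_i=-r$ for some $i$, and some summand in Lemma 1 has $u_i^\top w\le-r/(p+1)$. Take $j$ as in (5.2), and put $\delta=u_j^\top w$ and $R=|u_i^\top w|/\delta$. By (5.2) and (1.6),
$$R\le\frac n{\psi(r)}\le e^r\qquad\text{and}\qquad e^{\delta/2}\le\frac{n(p+1)}{r\psi(r)}\le e^{\sqrt r}.$$
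The second bound gives $R\ge\sqrt r/(2p+2)\ge r^{1/4}\ge2$. So the sample has an elemental ratio in $[r^{1/4},e^r]$.

Put $r_{l+1}=e^{8r_l}$. If the second case occurred at each of $r_1,\dots,r_{An}$, the resulting ratios would satisfy $R_{l+1}\ge e^{2r_l}\ge R_l^2$, contrary to Lemma 5. Hence, for some $l\le An$, a minimizer over $\Gamma_{r_l}$ has all margins above $-r_l$. Since $e^{8r}\le\exp(e^r)$ for $r\ge4$, we have $r_{An}\le\operatorname{Tow}((C_1+2A)n)$.

*Part 2.* Put
$$\varepsilon_1=\varepsilon=\kappa/1000,\qquad\varepsilon_{g+1}=\exp\{-1/(64\varepsilon_g)\}.$$
This sequence decreases. Since $e^{1/(128\varepsilon_g)}\ge128$, induction gives
$$1/\varepsilon_g\ge128\operatorname{Tow}(g).\tag{5.8}$$
We say that an observation is at *level* $g$ if its height lies in $[\varepsilon_g,2\varepsilon_g]$. Below we choose a large number $\Lambda$ and then a large integer $J$, both depending only on $p$ and $d$. Let $\nu=\lfloor n/(p+1)\rfloor-J\ge2$. Consider the samples that consist, after a shear, of:

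- a first block at a common height $D\in[\varepsilon_\nu,2\varepsilon_\nu]$;
- one block at each of the levels $2,\dots,\nu-1$;
- one outlier, observation $n$, with $a\in V_0$ and height in $[-2,-1]$;
- all remaining observations at level 1, allocated as evenly as possible to $V_0,\dots,V_p$.

Level 1 contains at least $J$ blocks. Leaving out the outlier, the numbers of observations in any two of the $V_j$ differ by a factor of at most 2.

Let $\gamma=(\eta,\mu)$ solve (1.3) in the sheared coordinates. Put $\omega_i=\psi(-m_i)$ and $W=\sum_{i<n}\omega_i$. The last coordinate of (1.3) gives
$$\omega_n\le\sum_{i<n}\omega_ib_i\le2\omega_n.\tag{5.9}$$
In particular $\omega_n\le2\varepsilon W$. We distinguish four cases, with $\|\gamma\|>\Lambda$ in the first three.

(a) *$\|\eta\|\ge|\mu|/32$.* Apart from the outlier, the observations in $V_{j_+}$ have margins at least $\kappa\|\eta\|/2$, and those in $V_{j_-}$ have margins in $[-3\|\eta\|,0)$. Let $W_+$ and $W_-$ be their respective total weights. Multiplying $\sum_i\omega_ia_i=0$ by the vector $\eta_{j_+}$ of (G2) gives
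$$\kappa(W-W_+)\le2W_++2\omega_n\le2W_++4\varepsilon W.$$
Thus $W_+\ge\kappa W/5\ge\kappa W_-/5$. By (1.4) and (1.6), this requires $e^{-\kappa\|\eta\|/2}\ge c\,e^{-\sqrt{3\|\eta\|}}$. Since $\|\eta\|\ge\Lambda/33$, that is impossible for large $\Lambda$.

(b) *$\mu<-32\|\eta\|$.* The outlier has a margin at least $|\mu|/2$. An observation at level 1 in $V_{j_-}$ has a margin in $[-|\mu|,0)$. So (5.9) requires $c\,\varepsilon\,e^{-\sqrt{|\mu|}}\le2e^{-|\mu|/2}$. Since $|\mu|\ge\Lambda/2$, that is impossible for large $\Lambda$.

(c) *$\mu>32\|\eta\|$.* Now $|a_i^\top\eta|\le\mu/16$ for all $i$. The outlier has a margin at most $-15\mu/16$, so $\omega_n\le Ce^{-3\sqrt\mu/4}$. Suppose that, for some $g\le\nu$,
$$4\log(1/\varepsilon_g)\le\sqrt\mu\le1/(16\varepsilon_g).\tag{5.10}$$
An observation at level $g$ in $V_{j_-}$ then has a margin in $[-\mu/16,\sqrt\mu/8]$. By (1.4) and (1.6), its weight is at least $ce^{-\sqrt\mu/4}$. Its height is at least $\varepsilon_g\ge e^{-\sqrt\mu/4}$. So (5.9) requires $ce^{-\sqrt\mu/2}\le Ce^{-3\sqrt\mu/4}$, which is impossible for large $\Lambda$.

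By the definition of $\varepsilon_{g+1}$, each interval in (5.10) ends where the next one begins. For large $\Lambda$ we also have $\sqrt\mu\ge\sqrt{\Lambda/2}\ge4\log(1/\varepsilon_1)$. The only remaining possibility in this case is
$$\mu>1/(16\varepsilon_\nu)^2.\tag{5.11}$$

(d) *$\|\gamma\|\le\Lambda$.* Every weight is at least $\psi_*=\min_{|s|\le3\Lambda}\psi(s)$. So (5.9) requires $J\varepsilon\psi_*\le2$, which is false once $J$ is large enough.

Every solution therefore falls under case (c) and satisfies (5.11). By (5.8), the margin of the outlier is then below $-\operatorname{Tow}(\nu)$.

The negative margins found in (a), (b) and (c) occur for every $\gamma\ne0$ in the corresponding cones, whether or not it is a solution. So the samples are in overlap. They form a set of positive measure, and hence include samples in general position. Before the shear, $\|a_i\|\le2$ and $|b_i|\le4$, so $\|x_i\|\le5$. $\square$

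**Proof of Proposition 4:** The local minimizer found in Part 1 above solves (1.3), and it minimizes $L$ over some $\Gamma_r$ with $r\le K=r_{An}$. By Lemma 2 and (1.6),
$$\mathbb E(\|\gamma_n^*\|\mid N\ge1)\le Cn^{p+3}e^{\sqrt K}\le\operatorname{Tow}(C'n)$$
for a suitable integer $C'$.

By Lemma 3, the samples of Part 2 have probability at least $(c\,\varepsilon_{\nu-1})^n\varepsilon_\nu$. A shear does not change $\mu$, so (5.11) gives
$$\mathbb E(\|\gamma_n^*\|\mid N\ge1)\ge\frac{(c\,\varepsilon_{\nu-1})^n}{256\,\varepsilon_\nu}.$$
With $Y=1/\varepsilon_{\nu-1}$, the logarithm of the right side is
$$Y/64-n\log(Y/c)-\log256.$$
By (5.8), $Y$ grows faster than any power of $n$. For large $n$ this logarithm is therefore at least $Y/128\ge\operatorname{Tow}(\nu-1)$, and the mean is at least $\operatorname{Tow}(\nu)$. $\square$
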